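# Shapley Importance over Refitted Machine Learning Pipelines in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

### Data Valuation without Proxy Models or Frozen Statistics

## Abstract

Data debugging asks how much each source tuple contributes to the quality of a trained model, and the Shapley value is a standard answer. In a machine learning (ML) pipeline, removing a tuple changes the join result, the fitted feature extractors, and the model. Existing methods for such pipelines either freeze the feature extractors and substitute a nearest-neighbor model, or retrain on the order of $N$ times for $N$ tuples.

We show that neither is necessary. Consider any fixed pipeline that reads the result of a self-join-free join through order statistics and sums of $O(\log N)$-bit numbers, with arbitrary computation in between. We estimate all of its Shapley values, without bias and to $\ell_2$ error $\varepsilon$, from $N^{o(1)}/\varepsilon^2$ executions. The running time is almost linear in the size of the join. No smoothness, stability or distributional assumption is made. For long pipelines whose $T$ sums carry Gaussian noise at the scale used in differential privacy, $\tilde O(T^3)/\varepsilon^2$ executions suffice. Black-box methods need $\Omega(N)$ executions. Under the learning-with-errors assumption, so does every efficient execution-based method for long pipelines without noise.

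## 1 Introduction

Many failures of ML models originate in the training data. A common way to locate them is to rank training examples by their Shapley value, which averages the effect of an example over subsets of the other examples [2, 3].

***Data Importance over Pipelines.*** The data that a user can repair usually lies upstream of joins, imputers, scalers and encoders. Karlaš et al. [1] therefore asked for Shapley values with respect to the whole pipeline. Their system, DataScope, becomes efficient through two substitutions. It replaces the model with a $K$-nearest-neighbor (KNN) classifier. It also computes each *reduce* step, such as the variance used by a scaler, once on the full data and reuses the result on every subset. When the substitutions are inaccurate, they fall back on Monte Carlo retraining. They leave the limits of the substitutions, and a faster fallback, as future work.

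***The Cost of Retraining.*** The best general estimators use $O(N/\varepsilon^2)$ retrainings to reach $\ell_2$ error $\varepsilon$ [6]. Their running time is therefore quadratic even when training is linear. This raises the following question:

> *Can we estimate the Shapley values of the pipeline that the user wrote, with every stage refitted on every subset, at almost the cost of running it once?*

***Technical Contributions.*** We answer this question positively in data complexity, that is, for a fixed pipeline and a growing dataset.

**The first contribution** is an unbiased estimator that uses $N^{o(1)}/\varepsilon^2$ executions (Theorem 4.1). A black-box method learns one number from an execution. Our method also uses the fact that the reduce steps constrain the sampled subset only through a few linear equations. It finds groups of tuples that cancel in these equations and removes their contribution to the variance.

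**The second contribution** is an estimator whose cost is polynomial in the number of reduce steps, for pipelines that add noise to their sums (Theorem 4.2).

**The third contribution** is a set of limits. Freezing a scaler can reverse the sign of every Shapley value on arbitrarily large datasets (Proposition 3.1). Black-box methods need quadratic time, and under a cryptographic assumption some restriction on length or noise is necessary (Theorem 4.3).

## 2 Preliminaries

**Provenance.** The set $\mathcal D$ of $N\ge2$ *source tuples* is divided into a constant number $r$ of tables. A relational query produces a bag of *rows*. Let $M$ be the larger of $N$ and the number of rows. Each row $o$ has a provenance monomial [10], which we view as a nonempty set $P(o)\subseteq\mathcal D$. The row is *alive* in a coalition $S\subseteq\mathcal D$ if $P(o)\subseteq S$.

We assume that $P(o)$ contains at most one tuple of each table. This covers maps, forks, filters, bag unions, and all joins without self-joins, including many-to-many and cyclic ones.

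**Shapley Value.** For a game $u:2^{\mathcal D}\to[0,1]$, the Shapley value of $i$ is

$$\varphi_i=\frac1N\sum_{S\subseteq\mathcal D\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big(u(S\cup\{i\})-u(S)\big).$$

A *$p$-random* coalition contains each source independently with probability $p$. Owen's formula [7] states that

$$\varphi=\int_0^1G(p)\,dp,\qquad G_i(p)=\mathbb E\big[u(S\cup\{i\})-u(S\setminus\{i\})\big]\quad\text{for $p$-random }S.\tag{1}$$

Unmarked norms are Euclidean. The notation $\tilde O$ hides powers of $\log(MT/\varepsilon)$.

## 3 Data Importance over Refitted Pipelines

### 3.1 Formal Problem Definition

**Reduce-Map Pipelines.** A *reduce-map pipeline* is a relational query as above, followed by a deterministic program. The program reads the alive rows only through at most $T$ calls of two kinds:

- $\mathrm{SUM}(h)$ takes a map $h$ from rows to integers in $[-2^b,2^b]$ and returns the sum of $h$ over the alive rows.
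- $\mathrm{RANK}(\prec,j)$ takes a total order on rows and returns the $j$-th alive row. If fewer than $j$ rows are alive, it returns their number.

Each call may depend arbitrarily on earlier answers. The list of answers is the *transcript* $\tau$. At the end, the program reports a utility $U(\tau)\in[0,1]$, again an arbitrary function. Executing the pipeline on a coalition $S$ defines $u(S)$. Our goal is to estimate the Shapley vector $\varphi$ of this game.

**Access and Cost.** An algorithm has *execution access* if it can read the rows and their provenance, execute the pipeline on any coalition, and observe the calls, answers and utility. It may apply the observed maps and orders to any row, as one applies a fitted transformer to new data. It does not inspect the function $U$. A *black-box* algorithm observes only utilities.

We use unit-cost arithmetic. We count one step for evaluating a map, for comparing two rows, and for the program's own work before or after a call. If these cost more, running times scale accordingly.

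**Scale of the Error.** Shapley values are often of order $1/N$, so we also give bounds that shrink with the fluctuations of the utility. Let $\mathrm{Var}_p$ be the variance of the reported utility on a $p$-random coalition, and put

$$V=\frac1N+\sup_p\,p\cdot\mathrm{Var}_p\ \le\ 1.$$

If training on $k$ random tuples gives the familiar $O(1/\sqrt k)$ fluctuations, in the sense that $\mathrm{Var}_p=O(1/(pN))$, then $V=O(1/N)$.

### 3.2 Prior Work and Challenges

Exact computation is #P-hard already for one call. A count decides whether the join $R(x),S(x,y),R'(y)$ is empty, and the Shapley values of that query are #P-hard [8].

Freezing the reduce steps simplifies the game, but it carries no worst-case guarantee.

**Proposition 3.1.** *There is a pipeline consisting of a scaler and a 1-NN classifier on two features with the following property. For every even $N>1024$, there is a dataset of size $N$ on which freezing the scaler reverses the sign of every Shapley value.*

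The proof is in Appendix A.5. Methods based on derivatives do not apply either, since tree splits, cluster assignments and accuracy are discontinuous.

## 4 The Approach

### 4.1 Overview

Our main result depends on the pipeline only through a bound on the bit length of its transcript,

$$B=2Tw,\qquad w=b+\lceil\log_2M\rceil+1.$$

**Theorem 4.1.** *Let $\Lambda=2^{\sqrt{2B}}B^{O(1)}$ and $0<\varepsilon\le1$. Given execution access to any reduce-map pipeline, one can compute in expected time $M\Lambda/\varepsilon^2$ an unbiased estimate $\hat\varphi$ of $\varphi$ with either of the following guarantees:*

*(a) $\mathbb E\|\hat\varphi-\varphi\|^2\le\varepsilon^2$, using at most $\Lambda/\varepsilon^2$ executions;*

*(b) $\mathbb E\|\hat\varphi-\varphi\|^2\le\varepsilon^2V$.*

Variant (b) uses more executions than (a), but most are on small coalitions.

**Corollary 4.1.1.** *Suppose $M=N^{O(1)}$ and $T(b+\log N)=o(\log^2N)$, as holds for every fixed pipeline with $O(\log N)$-bit maps. Then $\Lambda=N^{o(1)}$. If also $V=O(1/N)$, then in expected time $M^{1+o(1)}/\varepsilon^2$ we obtain $\mathbb E\|\hat\varphi-\varphi\|_1=O(\varepsilon)$, an average error of $O(\varepsilon/N)$ per tuple.*

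The last claim follows from (b) and $\|\cdot\|_1\le\sqrt N\|\cdot\|$.

**Long Pipelines.** In a *noisy* pipeline, maps may be real-valued and each SUM answer receives independent $\mathcal N(0,\sigma^2)$ noise. Exact RANK calls are allowed with $j=1$, so the $K$ nearest neighbors can be found with $K$ calls. The game $u(S)$ is the expected utility.

The pipeline has *sensitivity* $\Delta$ if, for every source $i$ and every sequence of maps $h_1,h_2,\dots$ that it can use,

$$\sum_k\Big(\sum_{o:\,i\in P(o)}|h_k(o)|\Big)^2\le\Delta^2.$$

**Theorem 4.2.** *Consider a noisy pipeline with $\sigma\ge3\Delta\sqrt{\ln(N/\varepsilon)}$. With execution access, each error bound of Theorem 4.1 can be attained in expected time $M\cdot\mathrm{poly}(T,\log(M/\varepsilon))/\varepsilon^2$. Bound (a) takes $\tilde O(T^3)/\varepsilon^2$ executions.*

This is the order of noise that the Gaussian mechanism uses for differential privacy with a constant privacy loss and an inverse-polynomial failure probability [27]. The estimator has a small bias, which is included in the error bounds.

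### 4.2 Which Pipelines Are Covered

When the number of features and the hyperparameters are fixed, each of the following uses a constant number of calls. So does any composition of them.

**Feature extractors.** Mean imputation, standard scaling, PCA and an iteration of $k$-means use sums. Min-max scaling, median imputation and quantile binning use a count and RANK calls.

**Models.** A full-batch gradient or Newton step uses sums, and so does each split of a histogram-based boosted tree. A KNN prediction uses one RANK call for the $K$-th neighbor and one sum per label, for any $K$.

**Utilities.** Evaluating a parametric model on validation data uses no calls. Non-additive utilities such as AUC and equalized odds difference therefore need no approximation. For KNN with a large validation set and an additive utility, we apply the theorem to each validation point and average.

### 4.3 Discussion: What if the Pipeline Is Long and Exact?

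Let $d=d(N)$ satisfy $\log^2N\le d\le N$, and let $Q\in[N^4,2N^4]$ be prime. The learning-with-errors assumption $\mathrm{LWE}(d)$ concerns $N$ pairs $(c_i,\langle c_i,z\rangle+e_i\bmod Q)$. Here $z$ and the $c_i$ are uniform in $\mathbb Z_Q^d$, and the $e_i$ are rounded $\mathcal N(0,d)$ variables. It states that no $\mathrm{poly}(N)$-time algorithm distinguishes these pairs from uniform ones with constant advantage. For $d=N^\gamma$ this is the standard assumption [25]. For $d=\log^CN$, with $C$ a large constant, it is a subexponential version.

Call an algorithm *frugal* if it makes at most $N/6$ executions on coalitions of size at least $N/2$. Call it *accurate* on a class of instances if $\|\hat\varphi-\varphi\|\le1/33$ with probability at least $2/3$ on every member.

**Theorem 4.3.**

*(a) No frugal black-box algorithm is accurate on single-table pipelines with two SUM calls and $b=0$.*

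*(b) Under $\mathrm{LWE}(d)$, no frugal polynomial-time algorithm with execution access is accurate on single-table pipelines with $T=O(d\log N)$ sums of 0/1 maps. This remains true with noise $\sigma=\Delta/(\sqrt T\ln N)$.*

Part (a) shows that black-box methods must process $\Omega(N^2)$ tuples. Under the standard assumption, part (b) shows that the noise in Theorem 4.2 cannot be lowered to $\Delta N^{-\gamma}$ for any $\gamma>0$. Under the subexponential one, Corollary 4.1.1 cannot be extended to all polylogarithmic $T$. The proof is in Appendix A.5.

## 5 Algorithm Framework: Score Oracles

We reduce Shapley estimation to a *score oracle* and then construct that oracle for exact and for noisy pipelines.

### 5.1 Score Oracles

A *slice* consists of a set $F$ of $n\ge1$ *free* sources from one table, together with a fixed status, present or absent, for every other source. A uniform vector $x\in\{\pm1\}^F$ decides which free sources are present. Each row has at most one free source, so on a slice every sum is affine:

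$$\sum_{o\text{ alive}}h(o)=\text{const}+\frac12\sum_{i\in F}a_ix_i.\tag{2}$$

Here $a_i$ is the sum of $h(o)$ over the rows that contain $i$ and whose other sources are present.

The usual estimator of marginal contributions is a multiple of $U(\tau)\,x$ [17]. Its variance is large because $\|x\|^2=n$. Replacing $x$ by $\mathbb E[x\mid\tau]$ would preserve the mean and lower the variance, but computing that vector is a counting problem. We only need a short random vector with the same conditional mean.

A *$(W,\delta)$-score oracle* receives the slice, $x$ and $\tau$, and returns a random $v\in\mathbb R^F$ such that:

- **(S1)** $\|\mathbb E[f(\tau)(v-x)]\|\le\delta$ for every function $f$ with values in $[-1,1]$;
- **(S2)** $\|v\|^2\le Wn$ always, and $\Pr[\|v\|^2>W]\le N^{-2}$.

Probabilities are over $x$, the pipeline's noise, and the oracle's coins.

**Lemma 5.1.** *Suppose every slice has a $(W,\delta)$-score oracle with $W\ge1$ and $\delta\le\varepsilon/(4N^2)$. Suppose it takes $C_0\ge T$ expected steps per free source and per row that can be alive on the slice. Then each error bound of Theorem 4.1 is attained in expected time $O(C_0MW\log^2N/\varepsilon^2)$. Bound (a) takes $O(W\log^2N/\varepsilon^2)$ executions. If $\delta=0$, the estimates are unbiased.*

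The proof is in Appendix A.1.

### 5.2 A Score Oracle for Exact Pipelines

Although the program is adaptive, each of its transcripts is described by linear equations.

**Lemma 5.2.** *A slice has at most $2^B$ transcripts. For each transcript $\tau$ there are a matrix $A$, a vector $c$, and an integer vector $\alpha\in\mathbb Z^F$ such that:*

1. *$x$ produces $\tau$ if and only if $Ax=c$;*
2. *if $g\in\{0,\pm1\}^F$ and $\langle\alpha,g\rangle\equiv0\pmod{2^B}$, then $Ag=0$.*

*They can be computed from $\tau$ in $\mathrm{poly}(B)$ steps per free source and per row that can be alive.*

Suppose that $Ag=0$ and that $x$ agrees with $\pm g$ on the support of $g$. Flipping those coordinates of $x$ leaves the transcript unchanged, so they contribute only noise. Algorithm 1 finds such groups in a way that reveals nothing about their orientation.

An *atom* is a vector $g\in\{0,\pm1\}^F$ with a sign $s_g$ such that $x=s_gg$ on the support of $g$. Let $L$ be the least integer with $L(L+1)/2\ge B$, so that $L\le\sqrt{2B}+1$.

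> **Algorithm 1: Sieve$(\alpha,x)$**
>
> Start with $v=0$ and $k=0$. The atoms are the unit vectors, the $i$-th with sign $x_i$.
>
> For $\ell=0,\dots,L-1$:
>
> 1. Set $k\gets k+L-\ell$. Put the atoms into buckets according to $\langle\alpha,g\rangle\bmod2^k$.
> 2. For each nonempty bucket, with $n_+$ positive and $n_-$ negative atoms, add to $v$ the vector
> $$\frac{|n_+-n_-|}{\max(n_+,n_-)}\sum_{g\text{ of the majority sign}}s_g\,g.$$
> 3. In each bucket, draw a uniformly random maximum matching between the positive and the negative atoms. Discard the unmatched atoms.
> 4. Replace each matched pair $\{g,g'\}$ by the atom $g-g'$ with sign $s_g$, where $g$ is the member whose support contains the smallest index.
>
> Return $v$.

Step 2 adds the expectation of the atoms that Step 3 discards. A bucket of $m$ atoms typically discards about $\sqrt m$ of them. After averaging, their squared norm is that of only $O(1)$ atoms.

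**Lemma 5.3.** *Algorithm 1, run with the vector $\alpha$ of the observed transcript, is a $(16BL^22^L,\,0)$-score oracle. It takes $n\cdot\mathrm{poly}(B)$ steps.*

Both lemmas are proved in Appendix A.2. Since $\log N\le B$, Lemmas 5.1–5.3 give Theorem 4.1.

### 5.3 A Score Oracle for Noisy Pipelines

With noise, the conditional mean of $x$ is a ratio of two Fourier integrals. The next lemma shows that both are nearly Gaussian when no source has high leverage.

**Lemma 5.4.** *Let $A\in\mathbb R^{T\times n}$ have columns $a_j$ of norm at most $\mu$. Let $y\in\mathbb R^T$ and $\Sigma=I+AA^\top$. Suppose that, for an integer $D\ge40T$,*

$$y^\top\Sigma^{-1}y\le D,\qquad \max_j a_j^\top\Sigma^{-1}a_j\le\eta:=\frac1{20D^2},\qquad \kappa:=e^{-D/32}+8ne^{-1/(2\mu^2)}\le1.$$

*Let $m$ be the mean of the distribution on $\{\pm1\}^n$ proportional to $\exp(-\|y-Ax\|^2/2)$. In expected time $n\cdot\mathrm{poly}(D)$ one can sample a vector $v$ with $\|v\|^2\le32D$ and $|\mathbb Ev_j-m_j|\le8\kappa$ for all $j$.*

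The oracle sets $v_j=x_j$ on a small set of exceptional sources and applies this lemma to the rest. Appendix A.3 proves the lemma, and Appendix A.4 derives Theorem 4.2.

## 6 Related Work

**Shapley Values over Pipelines and Queries.** The problem and the reduce-map view of feature extractors come from [1]. That many learners read their data only through sums is an older observation [26]. Exact algorithms for KNN [1, 4, 11, 12] assume a metric that does not depend on the coalition. Work on database queries [8, 9] classifies exact computation for a single aggregate over a join. Our results allow adaptive compositions of aggregates and apply on both sides of those classifications.

**Estimating Shapley Values.** For general games, the number of evaluations was brought to $O(N\log N/\varepsilon^2)$ [5] and then to $O(N/\varepsilon^2)$; see [6] and its references. The closest structural result is due to Ushioda, Tanaka and Matsui [13]. They average over symmetries of a weighted majority game to obtain a sample size independent of $N$. Their argument needs a single threshold on a single nonnegative sum.

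Other recent methods use local expansions. They value one training trajectory [14], expand around reference models [15], or assume decaying Taylor coefficients [16]. To our knowledge, no sublinear bound on executions was known for arbitrary functions of adaptive sums together with almost-linear running time.

**Origins of the Techniques.** Pairing items to cancel one block of bits at a time is the sieve of Blum, Kalai and Wasserman [18], Wagner [19] and Kuperberg [20]. What we add is the orientation-hiding matching and the averaging of leftovers, which turn the sieve into an unbiased estimator. The union bound over transcripts is the description-length argument of adaptive data analysis [21].

The noisy oracle draws on Gaussian approximations for counting [22], Banaszczyk's positivity argument [23], and the removal of high-leverage points [24]. The cryptographic lower bound uses the additive homomorphism of Regev's encryption [25].

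## 7 Conclusion

For every fixed reduce-map pipeline, the Shapley values of the refitted pipeline can be estimated without bias in almost-linear time. With noise at the scale of differential privacy, the overhead is polynomial in the length of the pipeline.

These results are asymptotic, and we report no experiments. The factor $2^{\sqrt{2B}}$ is very large for realistic transcripts, so a practical version would have to exploit more structure. Self-joins, duplicate elimination, and aggregation over an unbounded number of groups remain open.

## A Proofs and Details

We use the following inequality twice. If $s$ is a vector of independent uniform signs and $\Pi$ is an orthogonal projection of rank $d$, then

$$\mathbb E\exp(\|\Pi s\|^2/4)\le2^{d/2}.\tag{3}$$

To see this, let $\gamma$ be a standard Gaussian vector. The left side equals $\mathbb E\exp(\langle\Pi\gamma,s\rangle/\sqrt2)$. Since $\cosh t\le e^{t^2/2}$, this is at most $\mathbb E\exp(\|\Pi\gamma\|^2/4)=2^{d/2}$.

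### A.1 Proof of Lemma 5.1

**One Sample.** Fix $p\in(0,1)$ and let $q=\min(p,1-p)$. Make each source free independently with probability $2q$. The other sources are absent if $p\le1/2$ and present otherwise. Give each free source a uniform sign $x_i$, and put $x_i=0$ elsewhere. The resulting coalition is $p$-random. Execute the pipeline on it and call the utility $U$. Conditioning on whether $i$ is free gives $\mathbb E[Ux_i]=q\,G_i(p)$.

For each table that has free sources, consider the slice obtained by fixing everything else, and call its score oracle. All tables use the same execution. Concatenate the outputs, padded with zeros, into $v\in\mathbb R^{\mathcal D}$. Let $U'$ be the utility of an independent execution on a $p$-random coalition, and set

$$Y_p=(U-U')\,v/q.$$

Apply (S1) on each slice with $f=U-\mathbb EU'$, and use $\mathbb Ex=0$. The expected number of tables with free sources is at most $2qN$. Hence

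$$\|\mathbb EY_p-G(p)\|\le2N\delta.\tag{4}$$

We have $|U-U'|\le1$ and $\mathbb E(U-U')^2=2\mathrm{Var}_p$. So (S2) gives two bounds:

$$\mathbb E\|Y_p\|^2\le\frac{rW(2\mathrm{Var}_p+1/N)}{q^2},\qquad \mathbb E\|Y_p\|^2\le\frac{2WN}{q}.\tag{5}$$

**Integrating over $p$.** Let $\omega(p)=1$ for bound (a) and $\omega(p)=\max(p,1/N)$ for bound (b). Put $\Theta=1/N+\sup_p\omega(p)\mathrm{Var}_p$. Then $\Theta\le1$ in case (a) and $\Theta\le2V$ in case (b). Define

$$\lambda(p)=\frac1{\omega(p)\max(q,\sqrt q/N)},\qquad Z=\int_0^1\lambda(p)\,dp\ \ge\ 1.$$

Note that $\int_0^1\lambda\omega\,dp=O(\log N)$. Use the first bound in (5) where $q\ge N^{-2}$ and the second elsewhere. This gives

$$\int_0^1\frac{\mathbb E\|Y_p\|^2}{\lambda(p)}\,dp\le8rW\Theta\ln N+\frac{8W}N\le8rW\Theta(1+\ln N).\tag{6}$$

Let $m=32rW(1+\ln N)/\varepsilon^2$. Draw $\lceil mZ\rceil$ independent values of $p$ with density $\lambda/Z$, and let $\hat\varphi$ be the average of the vectors $ZY_p/\lambda(p)$.

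The total variance of $\hat\varphi$ is at most $1/m$ times (6), which is $\varepsilon^2\Theta/4$. By (1) and (4), the bias has norm at most $2N\delta\le\varepsilon/(2N)$, and it vanishes if $\delta=0$. Both error bounds follow.

**Cost.** Store each row in a list attached to one of its sources. For $p\le1/2$, generate the free sources by geometric skips and scan only their lists. This finds every row that can be alive on any of the slices. For $p>1/2$, scan all rows.

Sums and selections take linear time, so a sample has expected cost $O(C_0(1+pM))=O(C_0M\omega(p))$. The total is $O(mC_0M\int\lambda\omega)=O(mC_0M\log N)$. In case (a) we have $Z=O(\log N)$, so there are $O(m\log N)$ executions. ∎

### A.2 Proofs of Lemmas 5.2 and 5.3

**Proof of Lemma 5.2.** Each call has at most $2^w+1\le2^{2w}$ possible answers, so there are at most $2^B$ transcripts.

A transcript $\tau$ determines the arguments of all its calls. By induction on the calls, $x$ produces $\tau$ exactly when each of these calls returns the recorded answer. There are three cases:

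- A SUM answer fixes one sum.
- A RANK answer that is a row $o$ says that $o$ is alive and that exactly $j-1$ rows before it are alive. This fixes two sums of 0/1 maps.
- A RANK answer that is a number fixes the count of alive rows.

By (2), these conditions form a system $Ax=c$ of at most $2T$ equations with integer coefficients $a_i$. In each equation, $\sum_i|a_i|\le M2^b<2^w$. One pass over the rows computes the coefficients.

Number the equations from $0$ and put $\alpha_i=\sum_k2^{kw}A_{ki}$. Let $g\in\{0,\pm1\}^F$ have $Ag\ne0$, and let $k$ be the first index with $(Ag)_k\neq0$. Since $0<|(Ag)_k|<2^w$, the number $\langle\alpha,g\rangle$ is not divisible by $2^{(k+1)w}$. It is therefore not divisible by $2^B$. ∎

**Proof of Lemma 5.3.** First fix one triple $(A,c,\alpha)$ from Lemma 5.2. Run the sieve with this $\alpha$ on a uniform $x$, whether or not $Ax=c$.

Call the atoms at the start of round $\ell$ the *level-$\ell$* atoms, and call the final atoms level $L$. By induction, the level-$\ell$ atoms have disjoint supports of size $2^\ell$. They also satisfy $\langle\alpha,g\rangle\equiv0\pmod{2^k}$ for the value of $k$ at that moment. So round $\ell$ has at most $2^{L-\ell}$ nonempty buckets, and every level-$L$ atom has $Ag=0$.

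*(The signs stay uniform.)* Let $\mathcal H_\ell$ record the vectors $g$ of all atoms of level at most $\ell$, and the signs of the atoms discarded before round $\ell$. We claim that, given $\mathcal H_\ell$, the signs of the level-$\ell$ atoms are independent and uniform. This holds for $\ell=0$.

Assume it for $\ell$. The buckets are determined by $\mathcal H_\ell$. The additional information in $\mathcal H_{\ell+1}$ is the set of unordered matched pairs and the signs of the unmatched atoms. Fix a possible value of this information. The sign vectors consistent with it are obtained by choosing, freely in each pair, which member is positive.

All these sign vectors are equally likely. They also give the same $(n_+,n_-)$ in every bucket, so each produces the recorded matching with the same probability. Hence the choices in the pairs are conditionally independent and uniform. These choices are the signs of the new atoms, which proves the claim.

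*(The mean.)* Let $d_\ell$ be the sum of $s_gg$ over the atoms discarded in round $\ell$. Let $z$ be the same sum over the level-$L$ atoms. Then

$$x=d_0+\dots+d_{L-1}+z.$$

Since $Az=0$, the event $Ax=c$ is determined by $\mathcal H_L$. The claim gives $\mathbb E[z\mid\mathcal H_L]=0$, so $\mathbb E[z\,\mathbf 1\{Ax=c\}]=0$.

Let $v_\ell$ be the total added to $v$ in round $\ell$. Each atom of the majority sign is unmatched with probability $|n_+-n_-|/\max(n_+,n_-)$, and all other atoms are matched. Thus $v_\ell=\mathbb E[d_\ell\mid x,\mathcal H_\ell]$. The event $Ax=c$ depends only on $x$, so

$$\mathbb E\big[(v-x)\,\mathbf 1\{Ax=c\}\big]=0.\tag{7}$$

*(The norm.)* The entries of $v_\ell$ lie in $[-1,1]$, so $\|v\|^2\le L^2n$ always. Moreover,

$$\|v_\ell\|^2=2^\ell\sum_{\text{buckets}}\frac{(n_+-n_-)^2}{\max(n_+,n_-)}\le2^{\ell+1}\chi_\ell,\qquad\chi_\ell=\sum_{\text{buckets}}\frac{(n_+-n_-)^2}{n_++n_-}.$$

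Here $\chi_\ell$ is the squared norm of the projection of the sign vector onto the vectors that are constant on buckets. By the claim, (3) and Markov's inequality,

$$\Pr\big[\chi_\ell>2^{L-\ell+1}+12B\big]\le e^{-3B}.$$

Outside these $L$ events, $\|v_\ell\|^2\le16B\,2^L$ for every $\ell$. In that case $\|v\|^2\le W:=16BL^22^L$.

*(Adaptivity.)* Let $v^\tau$ be the output of the sieve when it uses the triple of $\tau$. The oracle returns $v^\tau$ exactly on the event $Ax=c$ of that triple. Multiplying (7) by $f(\tau)$ and summing over $\tau$ gives (S1) with $\delta=0$. For (S2),

$$\Pr[\|v\|^2>W]\le\sum_\tau\Pr[\|v^\tau\|^2>W]\le2^BLe^{-3B}\le e^{-B}\le N^{-2}.$$

Each round sorts at most $n$ keys and updates at most $n$ coordinates, which gives the running time. ∎

### A.3 Proof of Lemma 5.4

**An Integral Formula.** Let $\beta=\Sigma^{-1}y$ and $\beta_j=\langle\beta,a_j\rangle$. For $\theta\in\mathbb R^T$, write $t_j=\langle\theta,a_j\rangle$ and $\zeta_j=\beta_j+\mathrm it_j$. We have $Ax-y+\beta=\sum_j(x_j-\beta_j)a_j$ and

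$$-\tfrac12\|Ax-y\|^2=-\tfrac12\|Ax-y+\beta\|^2+\sum_jx_j\beta_j+\text{const}.$$

By the Fourier transform of a Gaussian, the weight of $x$ is therefore proportional to $\int e^{-\|\theta\|^2/2}\prod_je^{x_j\zeta_j-\mathrm it_j\beta_j}\,d\theta$. Summing over $x$ gives

$$m_j\int\Psi=\int\Psi_j,\qquad\Psi(\theta)=e^{-\|\theta\|^2/2}\prod_k\frac{e^{-\mathrm it_k\beta_k}\cosh\zeta_k}{\cosh\beta_k},\tag{8}$$

where $\Psi_j$ is $\Psi$ with $\cosh\zeta_j$ replaced by $\sinh\zeta_j$.

**The Central Region.** Let $\mathcal E=\{\theta:\theta^\top\Sigma\theta\le D\}$ and $Z_0=\int e^{-\theta^\top\Sigma\theta/2}d\theta$. For $\theta\in\mathcal E$ we have $\sum_jt_j^2\le D$, and Cauchy–Schwarz gives $t_j^2\le\eta D$. Since $\beta\in\mathcal E$, the same bounds hold for the $\beta_j$.

The function $\psi(\zeta)=\log\cosh\zeta-\zeta^2/2$ satisfies $|\psi(\zeta)|\le|\zeta|^4$ for $|\zeta|\le1/2$. On $\mathcal E$,

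$$\Psi=e^{-\theta^\top\Sigma\theta/2}\rho(\theta),\qquad\Psi_j=\Psi\tanh\zeta_j,\qquad\rho=\exp\sum_k\big(\psi(\zeta_k)-\psi(\beta_k)\big).$$

The exponent in $\rho$ has modulus at most $5\eta D^2=1/4$, so $|\rho-1|\le1/3$. By Markov's inequality, $\mathcal N(0,\Sigma^{-1})$ gives $\mathcal E$ probability at least $1-T/D\ge39/40$. Hence

$$\Big|\int_{\mathcal E}\Psi\Big|\ge Z_0/2.\tag{9}$$

**The Remaining Region.** We have $|\cosh\zeta_k|^2=\cosh^2\beta_k-\sin^2t_k$ and $|\sinh\zeta_k|\le\cosh\beta_k$. So $|\Psi|\le\Phi$ and $|\Psi_j|\le2\Phi$ everywhere, where

$$\Phi(\theta)=e^{-\|\theta\|^2/2}\prod_k\exp\Big(-\frac{\sin^2t_k}{2\cosh^2\beta_k}\Big).$$

Let $\mathcal Q=\{\theta:\max_k|t_k|\le1\}$, which contains $\mathcal E$. We bound the integral of $\Phi$ on three regions.

*On $\mathcal E$*, we have $\sin^2t_k/\cosh^2\beta_k\ge(t_k^2-t_k^4/3)(1-\beta_k^2)\ge t_k^2(1-2\eta D)$. Thus $\int_{\mathcal E}\Phi\le e^{1/20}Z_0$.

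*On $\mathcal Q\setminus\mathcal E$*, we use $\sin^2t_k\ge t_k^2/2$ and $\cosh^2\beta_k\le2$. They give

$$\Phi\le e^{-\theta^\top\Sigma\theta/8}\le e^{-D/16}e^{-\theta^\top\Sigma\theta/16}.$$

So $\int_{\mathcal Q\setminus\mathcal E}\Phi\le e^{-D/16}8^{T/2}Z_0\le e^{-D/32}Z_0$. In particular, $\int_{\mathcal Q}\Phi\le2Z_0$.

*Outside $\mathcal Q$*, we use positivity. For $c>0$, we have $e^{-c\sin^2t}=e^{-c/2}e^{(c/2)\cos2t}$. Expanding the exponential shows that the product in $\Phi$ is a summable nonnegative combination of characters $e^{\mathrm i\langle\nu,\theta\rangle}$. For every $z\in\mathbb R^T$, each character satisfies

$$\Big|\int e^{\langle z,\theta\rangle-\|\theta\|^2/2+\mathrm i\langle\nu,\theta\rangle}d\theta\Big|=e^{\|z\|^2/2}\int e^{-\|\theta\|^2/2+\mathrm i\langle\nu,\theta\rangle}d\theta.$$

Hence $\int e^{\langle z,\theta\rangle}\Phi\le e^{\|z\|^2/2}\int\Phi$. Taking $z=\pm a_k/\mu^2$ and summing over $k$ gives

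$$\int_{\mathcal Q^c}\Phi\le2ne^{-1/(2\mu^2)}\int\Phi.$$

The factor on the right is at most $1/4$, because $\kappa\le1$. It follows that $\int\Phi\le4Z_0$. Combining the last two regions,

$$\int_{\mathcal E^c}\Phi\le\kappa Z_0.\tag{10}$$

**The Sampler.** Let $\theta$ follow $\mathcal N(0,\Sigma^{-1})$ conditioned on $\mathcal E$. Put

$$\tilde m_j=\frac{\int_{\mathcal E}\Psi_j}{\int_{\mathcal E}\Psi}=\frac{\mathbb E[\rho\tanh\zeta_j]}{\mathbb E\rho}.$$

By (8), (10) and $|m_j|\le1$, we have $|m_j\int_{\mathcal E}\Psi-\int_{\mathcal E}\Psi_j|\le3\kappa Z_0$. With (9), this gives $|m_j-\tilde m_j|\le6\kappa$.

Draw independent copies $\theta_0,\dots,\theta_D$ by rejection sampling, and return

$$v_j=\mathrm{Re}\Big[\rho(\theta_0)\tanh\zeta_j(\theta_0)\sum_{k=0}^D\prod_{l=1}^k\big(1-\rho(\theta_l)\big)\Big].$$

Then $\mathbb Ev_j=\mathrm{Re}\big[\tilde m_j\big(1-(1-\mathbb E\rho)^{D+1}\big)\big]$. On $\mathcal E$ we have $|\tanh\zeta_j|\le2|\zeta_j|\le1$, so $|\tilde m_j|\le2$. Hence $|\mathbb Ev_j-m_j|\le6\kappa+2\cdot3^{-D}\le8\kappa$. Finally,

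$$\|v\|^2\le(4/3)^2(3/2)^2\cdot4\sum_j|\zeta_j|^2\le32D.\qquad∎$$

### A.4 Proof of Theorem 4.2

By inserting dummy calls, we may assume that the program alternates $T$ SUM calls with $T$ RANK calls. Fix a slice, and let $D=\lceil CT\ln(MT/\varepsilon)\rceil$ for a large absolute constant $C$.

**The Conditional Distribution.** From each SUM answer, subtract the constant in (2) and divide by $\sigma$. This invertible recoding turns the SUM answers into a vector $y=Ax+\xi$, where $\xi$ is standard Gaussian. Each row of $A$ is determined by the earlier answers. Each column has norm at most $\mu=\Delta/(2\sigma)\le1$.

A RANK answer with $j=1$ says that one row is alive and all earlier rows are not, or that no row is alive. On a slice, this prescribes some coordinates of $x$. Let $R_0$ be the set of all prescribed coordinates. Given $x$, the density of $\tau$ with respect to Lebesgue measure times counting measure is

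$$\mathbf 1\{x\text{ has the prescribed signs on }R_0\}\cdot(2\pi)^{-T/2}e^{-\|y-Ax\|^2/2}.\tag{11}$$

Here $A$, $y$, $R_0$ and the prescribed signs are functions of $\tau$.

**The Oracle.** Start with $J=F\setminus R_0$ and $\Sigma=I+A_JA_J^\top$. While some $j\in J$ has $a_j^\top\Sigma^{-1}a_j>\eta$, remove it from $J$ and update $\Sigma$. Each removal multiplies $\det\Sigma$ by less than $1-\eta$. Since $1\le\det\Sigma\le(1+N)^T$, there are at most $T\ln(1+N)/\eta=O(D^3)$ removals.

Let $R=F\setminus J$, which depends only on $\tau$, and put $y'=y-A_Rx_R$. By (11), the law of $x_J$ given $(\tau,x_R)$ is proportional to $\exp(-\|y'-A_Jx_J\|^2/2)$.

Set $v_R=x_R$. If $y'^\top\Sigma^{-1}y'>D$, set $v_J=x_J$. Otherwise, sample $v_J$ by Lemma 5.4. This takes $n\cdot\mathrm{poly}(D)$ expected steps once $A$ has been computed.

**Property (S1).** The bound on $\sigma$ gives $e^{-1/(2\mu^2)}\le(\varepsilon/N)^{18}$. Which branch the oracle takes is determined by $(\tau,x_R)$. Conditioning on this pair proves (S1) with

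$$\delta=8\sqrt N\big(e^{-D/32}+8N(\varepsilon/N)^{18}\big)\le\frac{\varepsilon}{4N^2}.$$

**Property (S2).** We always have $\|v\|^2\le n+32D$. Let $\Pi$ be the projection onto the row space of $A_J$, so that $y'=A_J\Pi x_J+\xi$. The matrix $[A_J\ I]^\top\Sigma^{-1}[A_J\ I]$ is an orthogonal projection. Therefore

$$y'^\top\Sigma^{-1}y'\le\|\Pi x_J\|^2+\|\xi\|^2.$$

It follows that $\|v\|^2=O(D^3)$ unless $\|\xi\|^2>D/2$, or $\|\Pi x_J\|^2>D/2$, or $|R_0|>D$. The first event has probability at most $2^{T/2}e^{-D/8}$.

For the other two, fix $\tau$. By (3), the fraction of sign vectors with $\|\Pi x_J\|^2>D/2$ is at most $2^{T/2}e^{-D/8}$. If $|R_0|>D$, the fraction with the prescribed signs is at most $2^{-D}$.

When $\|\xi\|^2\le D/2$, every $|y_k|$ is at most $N+D$. The transcripts with this property have total measure at most $(2N+2D)^T(2M+1)^T$. The density (11) is at most $1$. Integrating over $\tau$, the total failure probability is at most

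$$2^{T/2}e^{-D/8}+(2N+2D)^T(2M+1)^T\big(2^{T/2}e^{-D/8}+2^{-D}\big)\le N^{-2}$$

when $C$ is large. So (S2) holds with $W=O(D^3)$, and Lemma 5.1 completes the proof. ∎

### A.5 Proofs of Proposition 3.1 and Theorem 4.3

Let $N$ be even. Call $s\in\{\pm1\}^N$ *balanced* if its entries sum to zero, and write $s(S)=\sum_{i\in S}s_i$.

**Lemma A.1.** *Let $s$ be balanced and $k_0\le N/2$. In the game $\mathbf 1\{s(S)>0,\ |S|\ge k_0\}$, the players with $s_i=\pm1$ have values $\varphi_\pm$ that do not depend on $s$, and $\varphi_+-\varphi_-\ge1/(8\sqrt N)$.*

*Proof.* The first claim follows by symmetry. Take $s_i=1$ and $s_j=-1$. Subtracting the two Shapley formulas gives

$$\varphi_i-\varphi_j=\mathbb E\big[u(S\cup\{i\})-u(S\cup\{j\})\big],$$

where $k$ is uniform in $\{0,\dots,N-2\}$ and $S$ is a uniform $k$-subset of the other players. The difference is nonnegative. It equals $1$ when $k+1\ge N/2$ and $s(S)\in\{0,1\}$.

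Given $k$, the variable $s(S)$ is an affine image of a hypergeometric variable. It is symmetric and unimodal on the integers with the parity of $k$, and its variance is at most $N$. By Chebyshev's inequality, at most $3\sqrt N$ values carry $3/4$ of its mass. So its mode in $\{0,1\}$ has probability at least $1/(4\sqrt N)$. Finally, $k+1\ge N/2$ with probability at least $1/2$. ∎

**Proof of Proposition 3.1.** Half of the tuples have features $(1,0)$ and label 1. The others have features $(0,1)$ and label 0. The scaler divides each nonzero column by its root mean square, and the 1-NN classifier breaks ties toward label 0. The utility is the accuracy on the point $(1,1)$ with label 1, and $u(\emptyset)=0$.

Let a coalition have label counts $n_0,n_1>0$ and size $k$. Its label-1 tuples are at scaled distance $\sqrt{k/n_0}$, and its label-0 tuples are at distance $\sqrt{k/n_1}$. With the scaler frozen on the full data, the two distances are equal. The frozen game $u^*$ and the refitted game $u$ are therefore

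$$u^*=\mathbf 1\{n_0=0<n_1\},\qquad u=\mathbf 1\{n_0>n_1\}-\mathbf 1\{n_1=0<n_0\}+u^*.$$

Each of these indicator games vanishes on both $\emptyset$ and $\mathcal D$. So in each of them the two labels receive opposite values.

In $u^*$, a label-1 tuple contributes only to the empty coalition, so its value is $1/N$. In $u$, by linearity and Lemma A.1, its value is at most $2/N-1/(16\sqrt N)$. This is negative for $N>1024$. ∎

**Proof of Theorem 4.3(a).** Draw a uniform balanced $s$ and let tuple $i$ store $s_i$. Two SUM calls compute

$$u_s(S)=\mathbf 1\{s(S)>0,\ |S|\ge N/2\}.$$

Let $\varphi^s$ be the Shapley vector of $u_s$. Suppose one output lies at distance less than $1/32$ from both $\varphi^s$ and $\varphi^{s'}$. By Lemma A.1, $s$ and $s'$ then differ in fewer than $N/4$ places. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ points, so each output serves at most that many vectors $s$.

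Fix the algorithm's coins. Executions on coalitions smaller than $N/2$ always return $0$, and the others return one bit. A frugal algorithm thus has at most $2^{N/6}$ possible outputs. There are at least $2^N/(N+1)$ balanced vectors. Hence

$$\Pr\big[\|\hat\varphi-\varphi^s\|<1/32\big]\le(N+1)\,2^{(1/6+0.82-1)N}=o(1).\qquad∎\tag{12}$$

**Proof of Theorem 4.3(b).** Let tuple $i$ store

$$\big(c_i,\ \langle c_i,z\rangle+e_i+3N^2s_i\bmod Q\big).$$

The pipeline counts the alive tuples and sums each bit position of the stored values. This takes $T=O(d\log N)$ calls, whose maps do not depend on $z$.

The function $U$ contains $z$. From the answers it reconstructs $\sum_{i\in S}e_i+3N^2s(S)$ modulo $Q$. It rounds the centered residue to a multiple of $3N^2$, reads off $s(S)$, and reports $u_s(S)$. With probability $1-o(1)$, all $|e_i|\le d\le N$. In that case the decoding is correct on every coalition, for large $N$.

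Suppose a frugal polynomial-time algorithm is accurate on these pipelines. Given $N$ challenge pairs, draw $s$ and add $3N^2s_i$ to the last entry of pair $i$. Run the algorithm on this data, answering each execution with the true sums and the utility $u_s(S)$. Accept if $\|\hat\varphi-\varphi^s\|<1/32$. This test takes polynomial time, since $\varphi_\pm$ are explicit sums of polynomially many binomial terms.

On LWE pairs, the simulation is faithful with probability $1-o(1)$, so we accept with probability at least $2/3-o(1)$. On uniform pairs, the stored data is independent of $s$ and can be treated as part of the algorithm's coins. Then (12) applies, and we accept with probability $o(1)$. This contradicts $\mathrm{LWE}(d)$.

For the noisy version, the pipeline has sensitivity $\Delta=\sqrt T$, so $\sigma=1/\ln N$. Let $U$ first round each answer to an integer. This removes all the noise in an execution except with probability $2Te^{-(\ln N)^2/8}=N^{-\omega(1)}$. The Shapley vector therefore moves by $o(1)$, which the gap between $1/33$ and $1/32$ absorbs. The distinguisher adds the noise to the simulated sums itself, and the same argument applies. ∎
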